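# A short proof that the JalTantra tank configuration model is tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hooda, Mahajan and Damani improved three groups of constraints in an Integer Linear Program (ILP) for branched water networks with a single source. Their main theorem states that the linear relaxation of the improved tank configuration constraints has only integer corner points. We prove this in one paragraph, for every rooted tree. Given a corner point, assign each node entirely to the most upstream tank that supplies any part of its demand. This preserves every equation and every zero coordinate, so it cannot have moved the point. The same principle proves their tightness results for the tank cost and edge-based models. We also verify that all three improvements preserve the integer points. Under the standard assumptions on the data, they shrink the relaxation strictly if there are, respectively, at least two pipe diameters, at least two rows in the cost table, and a node with a grandchild. As in the original work, each group of constraints is considered on its own.

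**Keywords.** Water Distribution; Integer Linear Program; Tank Configuration Selection; Linear Relaxation; Integral Polytope.

## 1. Introduction

A rural water scheme is usually laid out as a tree. A primary network carries water from the source to storage tanks, and secondary networks carry it onwards to the villages. The designer chooses the pipe diameters, the tank sites and the nodes supplied by each tank, at least total cost.

Linear programming has long been used to choose pipe diameters [1]. Hooda and Damani added the choice of tanks [2], obtaining the ILP behind the JalTantra system. Hooda, Mahajan and Damani [3] then made this ILP much faster to solve by rewriting its constraints for pipe headloss, tank cost and tank configuration. Their main theorem [3, Proposition 5] is that the new tank configuration constraints have no fractional corner points. Its proof uses five claims to write a fractional point as a convex combination of two other feasible points.

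Related polytopes were understood earlier. Rooted subtrees were studied by Gröflin, Liebling and Prodon [4], packings of subtrees by Bárány, Edmonds and Wolsey [5], and order polytopes by Stanley [6]. After a change of variables, the main theorem can be deduced from Stanley's description of the vertices of an order polytope. That description can in turn be proved by total unimodularity [7], or by rounding at a random threshold as in Bertsimas, Teo and Vohra [8].

The proof given here works in the original variables and uses none of these results. It constructs one 0–1 point by a rule that involves no arithmetic, and observes that the given corner point must equal it. For completeness we prove all six propositions of [3], keeping their numbering.

Section 2 fixes the terminology and proves the one lemma needed. Sections 3–5 treat the three improvements, and section 6 treats the edge-based model. Section 7 compares the proofs, and section 8 concludes. The main theorem is Proposition 5, which does not depend on Propositions 1–4.

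## 2. Problem formulation

A *model* is a finite system of linear equations and inequalities in which some variables must be binary. Its *relaxation* lets those variables range over $[0,1]$. A *corner point* of the relaxation is a feasible point that is not the midpoint of two distinct feasible points. The relaxation is *tight* if the binary variables are 0 or 1 at every corner point.

In each of sections 3–5, $S_1$ and $S_2$ denote the feasible sets of the initial and improved models, and $R_1$ and $R_2$ denote their relaxations. Note that $R_2\subseteq R_1$ implies $S_2\subseteq S_1$.

An inequality is *active* at a point if it holds there with equality. The following is a textbook fact [9, chapter 8].

**Lemma 1.** *Let $x$ be a corner point of a set $R$ defined by finitely many linear equations and weak linear inequalities. Suppose that $y$ satisfies the equations, and that every inequality active at $x$ is active at $y$. Then $y=x$.*

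*Proof.* The points $x\pm\varepsilon(y-x)$ satisfy the equations and the inequalities active at $x$. For small $\varepsilon>0$ they also satisfy the other inequalities, which are strict at $x$. They then lie in $R$ and have midpoint $x$, so they coincide. □

The models of sections 3 and 4 consist of independent copies of one system, with a copy for each link or node. It suffices to treat one copy. Inclusions and equalities pass to products, a point witnessing strict inclusion can be chosen in every factor at once, and a corner point of a product is a corner point in each factor.

## 3. Pipe headloss improvement

### 3.1 Initial model

**Parameters.** The link has length $L>0$, and $NP$ pipe diameters are available.

**Variables.** The binary variable $f$ is 1 if the link is primary. The lengths of primary and secondary pipe of diameter $j$ are $p_j$ and $q_j$. In the notation of [3], $p_j=l^p_{ij}$ and $q_j=l_{ij}-l^p_{ij}$. The total lengths $l_{ij}$ and the headloss are the same linear functions of $(p,q)$ in both models, so we omit them.

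**Constraints.** In these variables, constraints (27)–(31) and (33) of [3] read, for all $j$,

$$0\le p_j\le Lf,\qquad 0\le q_j\le L(1-f),\qquad \sum_j(p_j+q_j)=L. \tag{1}$$

### 3.2 Improved model

The improved constraints are

$$p,q\ge0,\qquad \sum_jp_j=Lf,\qquad \sum_jq_j=L(1-f). \tag{2}$$

**Proposition 1.** *We have $S_1=S_2$ and $R_2\subseteq R_1$. The inclusion is strict if $NP\ge2$.*

*Proof.* A sum of nonnegative terms bounds each term, so (2) implies (1). If $f$ is binary, (1) forces one of $p,q$ to vanish and the other to sum to $L$, as (2) requires. For strictness, take $f=1/2$, $p_1=p_2=L/2$ and all other lengths zero. This point satisfies (1) but not (2). □

## 4. Tank cost improvement

### 4.1 Initial model

**Parameters.** The cost table has $NE$ rows, and row $k$ covers capacities from $LO_k$ to $UP_k$. The total demand is $DE>0$. As in [3], $0\le LO_k\le UP_k\le DE$.

**Variables.** The tank has capacity $d$. The binary variable $e_k$ selects row $k$, and $z_k$ is the capacity charged to that row.

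**Constraints.** Both models require

$$e\ge0,\qquad \sum_ke_k=1. \tag{3}$$

The initial model adds, for all $k$,

$$0\le z_k\le DE\,e_k,\qquad 0\le d-z_k\le DE(1-e_k), \tag{4}$$

$$LO_k\,e_k\le d\le UP_k+DE(1-e_k). \tag{5}$$

### 4.2 Improved model

The improved model replaces (4) and (5) by

$$LO_k\,e_k\le z_k\le UP_k\,e_k\quad\text{for all }k,\qquad d=\sum_kz_k. \tag{6}$$

The further bounds $e_k\le1$, $z_k\ge0$ and $0\le d\le DE$ listed in [3] are redundant in both relaxations.

**Proposition 2.** *We have $S_1=S_2$ and $R_2\subseteq R_1$. The inclusion is strict if $NE\ge2$.*

*Proof.* In $R_2$ we have $0\le z_j\le DE\,e_j$ for all $j$. Summing over $j\ne k$ gives the second half of (4), and adding $LO_k\,e_k\le z_k\le UP_k$ to it gives (5). Hence $R_2\subseteq R_1$.

At a point of $S_1$ with $e_k=1$, (4) gives $z_k=d$ and $z_j=0$ for $j\ne k$. Then (5) gives $LO_k\le z_k\le UP_k$, so (6) holds.

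For strictness, take $z=0$, $d=DE/2$ and every $e_k=1/NE\le1/2$. Since $LO_k\,e_k\le d\le DE(1-e_k)$, this point lies in $R_1$. It violates $d=\sum_kz_k$. □

**Proposition 3.** *The relaxation $R_2$ is tight.*

*Proof.* At a corner point, choose $k$ with $e_k>0$. Replace the pair $(e_k,z_k)$ by $(1,z_k/e_k)$, every other pair $(e_j,z_j)$ by $(0,0)$, and $d$ by $z_k/e_k$. The equations in (3) and (6) still hold. Each inequality is homogeneous in a single pair, and each pair has been multiplied by a scalar, so active inequalities stay active. By Lemma 1 the point has not changed, and so $e$ is binary. □

## 5. Tank configuration improvement

### 5.1 Initial model

**Parameters.** The network is a finite rooted tree. The sets $A_n$, $D_n$ and $C_n$ consist of the proper ancestors, the proper descendants and the children of node $n$.

**Variables.** For $a\in A_k\cup\{k\}$, the binary variable $s_{ak}$ is 1 if a tank at $a$ serves $k$. For fixed $k$, list these variables in the order of the path from the root down to $k$, and call this list *column $k$*.

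**Constraints.** Both models require each column to be nonnegative with sum 1:

$$s\ge0,\qquad \sum_{a\in A_k\cup\{k\}}s_{ak}=1\quad\text{for all }k. \tag{7}$$

The bounds $s_{ak}\le1$ are therefore redundant. The initial model adds

$$s_{mm}\le s_{nn},\qquad s_{nm}\le s_{nn},\qquad m\in D_n, \tag{8}$$

$$s_{nm}\le1-s_{oo},\qquad m\in D_n,\ o\in D_n\cap A_m. \tag{9}$$

Here (9) is constraint (17) of [3]. Its restatement there as (57) misprints the range of $o$.

### 5.2 Improved model

The improved model replaces (8) and (9) by constraint (62) of [3]:

$$s_{nm}=s_{nk},\qquad m\in C_n,\ k\in D_m. \tag{10}$$

Equivalently, *the columns of $m$ and of any descendant of $m$ agree above $m$*:

$$s_{am}=s_{ak},\qquad a\in A_m,\ k\in D_m. \tag{11}$$

Indeed, if $c$ is the child of $a$ on the path to $m$, then (10) makes both sides of (11) equal to $s_{ac}$. Conversely, (10) is a special case of (11).

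**Proposition 4.** *We have $S_1=S_2$ and $R_2\subseteq R_1$. If some node has a grandchild, the inclusion is strict and $R_1$ is not tight.*

*Proof.* Let $s\in R_2$ and $m\in D_n$. Columns $n$ and $m$ have equal sums and agree above $n$. Hence $s_{nn}\ge s_{nm}+s_{mm}$, which gives (8). For $o\in D_n\cap A_m$ we have $s_{nm}=s_{no}\le1-s_{oo}$, which is (9). Thus $R_2\subseteq R_1$.

Now let $s\in S_1$. By (8), the nodes that serve themselves form an initial segment of the path from the root to any node $k$. The node $a$ serving $k$ is the last node of this segment. This is clear if $a=k$. Otherwise $s_{aa}=1$ by (8), and no later node of the path serves itself, by (9) and (7). So for $m\in C_n$ and $k\in D_m\cup\{m\}$, we have $s_{nk}=1$ exactly when $s_{nn}=1$ and $s_{mm}=0$. This condition does not involve $k$, so (10) holds and $S_1=S_2$.

Finally, let the root serve itself, and let every other node take $1/2$ from itself and $1/2$ from its parent. This point satisfies (7)–(9), and it violates (10) if some node has a grandchild. In that case $R_1$ is not tight: otherwise, being bounded, it would equal $\operatorname{conv}S_1=\operatorname{conv}S_2\subseteq R_2$. □

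**Proposition 5 (main theorem).** *For every finite rooted tree, the relaxation $R_2$ defined by (7) and (10) is tight.*

*Proof.* Let $s$ be a corner point. Form $y$ by replacing the first positive entry of each column by 1 and all other entries by 0. Then $y$ satisfies (7) and vanishes wherever $s$ does. Whether an entry is the first positive one depends only on that entry and those above it. Thus two columns of $s$ that agree above $m$ give two columns of $y$ that agree above $m$, and $y$ satisfies (11). The only inequalities are $s\ge0$, so Lemma 1 gives $s=y$, a 0–1 point. □

## 6. Edge-based model

**Variables.** Each link $i$ of the tree has a binary variable $f_i$, equal to 1 if the link is primary.

**Constraints.** Every link $i$ leaving the source has $f_i=1$, and $f_j\le f_i$ whenever $j$ is immediately downstream of $i$. Together with $0\le f\le1$, these constraints define the relaxation $R_3$.

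**Proposition 6.** *The relaxation $R_3$ is tight.*

*Proof.* Let $f$ be a corner point. Rounding every coordinate up preserves every equality of the form $f_i=0$, $f_i=1$ or $f_i=f_j$. Lemma 1 gives $f=\lceil f\rceil$. □

## 7. Comparison of the proofs

The only published proof of Proposition 5 that we know is the one in [3]. It selects a topmost node with fractional $s_{nn}$ and analyses the variables upstream of it (Claims 5.1 and 5.2). It then defines two rescaled points by cases, checks their feasibility (Claims 5.3 and 5.4), and verifies a convex combination (Claim 5.5). The proof above needs no distinguished node, rescaling or case analysis.

The route through classical results first derives the identity $s_{nk}=s_{nn}-s_{mm}$ for $m\in C_n$ and $k\in D_m\cup\{m\}$. It uses this to identify $R_2$ with an order polytope in the variables $s_{nn}$ of the non-root nodes. It must then prove or cite the integrality of that polytope [6–8] and carry the conclusion back. The proof above needs neither the change of variables nor an integrality theorem. The two arguments are related: our point has $y_{nn}=\lfloor s_{nn}\rfloor$, so it is the rounding at threshold 1. Describing it by the first positive entry of each column is what makes the constraints immediate.

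The supporting propositions owe more to earlier work:

- The inclusions in Propositions 1 and 2 condense the calculations of [3]. The improved models there are disjunctive formulations in the sense of Balas [10].
- The point used in Proposition 3 is one of the two constructed in [3]. Lemma 1 makes the other unnecessary.
- The fractional point in Proposition 4 extends the three-node example of [3] to general trees.

## 8. Conclusion

The improved tank configuration constraints say that the columns are probability vectors and that certain columns begin in the same way. Selecting the first positive entry of each column preserves both properties and all zero entries, which forces every corner point to be integral. The tightness of the tank cost and edge-based models follows from the same lemma. These results concern the separate groups of constraints. The full JalTantra model, which couples them through heads and demands, is not tight, as noted in [3].
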